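# Predicting Nearly as Well as the Best Pruned Back-off Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures over the prunings of a prediction tree keep or discard whole contexts. A back-off model keeps or discards individual $n$-grams and renormalizes what remains. We ask whether an efficient online algorithm can compete with the best back-off model that stores $k$ $n$-grams, and show that it can. For $K$ words, $T$ rounds and a template tree of polynomial size, an extension of the edge-based recursion has log-loss regret $O(k\log K\log KT)$. Our main result is a polynomial-time algorithm with expected regret $O(k\log T\log\log T)$ when $K\le k\le T$ and the model's probabilities are not extremely small. This is within a factor $O(\log\log T)$ of what unlimited computation achieves. In contrast, count-based node and edge mixtures, Katz smoothing, Kneser–Ney smoothing and PPM can all be forced to have regret $\Omega(k^2)$.

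**Keywords:** mixture models, prediction trees, back-off models, online learning, statistical language modeling

## 1. Introduction

A single recursion suffices to mix all node-based prunings of a prediction tree (Willems, Shtarkov, & Tjalkens, 1995; Helmbold & Schapire, 1997). Pereira and Singer (1999) extended it to edge-based prunings, which suit large vocabularies better. The best model in their experiments, however, belonged to neither class. It was a back-off model (Katz, 1987).

Back-off models admit a third and finer kind of pruning. A context stores probabilities for a few words, and gives every other word a rescaled copy of its probability in the parent context. The scale depends jointly on all the stored words, which destroys the independence on which the edge-based recursion rests. We ask whether one can nevertheless compete with the best such model, with both the stored $n$-grams and their probabilities chosen in hindsight.

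Earlier guarantees do not give this. Bounds for tree mixtures, including that of Luo and Schapire (2015) and the alphabet-decomposition bounds of Begleiter and El-Yaniv (2006), compare with models that have a separate predictor in each retained context. Learning that predictor costs order $K\log T$. Large-alphabet estimators reduce this cost when few words occur in a context (Hutter, 2013; Feder et al., 2026), but a back-off distribution may be spread over all words. For a model with $K$ unigrams and one bigram in each of $K$ contexts, these bounds are quadratic in the model's size. Entropy pruning (Stolcke, 1998) and relaxed maximum entropy (Dubiner, Gavish, & Singer, 2013) select $n$-grams in batch, without a regret guarantee against the best selection. A mixture over all selections has the desired regret but exponentially many terms.

We first give a simple algorithm that learns $\log K$ parameters for each stored $n$-gram. Most of the paper is devoted to reducing that overhead to $\log\log KT$, by replacing the normalizing sums with randomized summaries that a stored $n$-gram rarely disturbs. We then prove lower bounds, for all algorithms and for the classical smoothing methods.

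## 2. Preliminaries

Let $\Sigma$ be a vocabulary of $K\ge2$ words, and let $\mathcal T$ be a template tree with $N$ nodes, depth $D$ and root $\lambda$. The parent of $u$ is $u^-$. We identify an instance with the node at which its maximal path ends. In round $t=1,\dots,T$, where $T\ge2$ is known, the learner sees a node $x^t$, outputs a distribution on $\Sigma$, and pays minus the natural logarithm of the probability it gave to the outcome $y^t$. The sequence is arbitrary but fixed in advance. Running times count operations on real numbers.

A *back-off model* assigns to each node $u$ a distribution $P_u$, a set $S_u\subseteq\Sigma$ and a number $\alpha_u\ge0$ such that
$$P_u(w)=\alpha_uP_{u^-}(w)\qquad(w\notin S_u),$$
where $P_{\lambda^-}$ is uniform. Its *size* is $k=\sum_u|S_u|$. Every conditional log-linear model with $k$ nonzero $n$-gram weights has this form. The learner's *regret* to the model is its total loss minus $-\sum_t\ln P_{x^t}(y^t)$. Our algorithms are not told $k$.

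We use the standard fact that the Bayesian mixture of a pool of experts loses at most $\ln(1/\pi)$ more than any expert of prior weight $\pi$ (DeSantis, Markowsky, & Wegman, 1988). For a vector $f$ and a set $A$ of words, $f(A)=\sum_{w\in A}f_w$. The letter $c$ denotes positive absolute constants.

## 3. An edge-based weight-allocation algorithm

Following Tjalkens, Volf, and Willems (1997), place the words at the leaves of a balanced binary tree. Each internal node is a set $\omega$ of words with halves $\omega_0,\omega_1$, and we call it a *split*. The following lemma says that back-off weights cancel at most splits.

**Lemma 1.** *For every back-off model there are numbers $\theta_u^\omega\in[0,1]$ with two properties.*

1. *$P_u(w)$ is the product, over the splits containing $w$, of $\theta_u^\omega$ if $w\in\omega_1$ and $1-\theta_u^\omega$ if $w\in\omega_0$.*
2. *$\theta_u^\omega=\theta_{u^-}^\omega$ whenever $S_u\cap\omega=\emptyset$, where $\theta^\omega_{\lambda^-}=|\omega_1|/|\omega|$.*

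**Proof:** Put $\theta_u^\omega=P_u(\omega_1)/P_u(\omega)$, and copy the parent's value if $P_u(\omega)=0$. The product telescopes. If $S_u$ misses $\omega$, then $\alpha_u$ cancels from the ratio. □

For each split we mix over the following prior. Each template node is *marked* independently with probability $q=1/(KN)$. An unmarked node inherits its parent's parameter. A marked node draws one uniformly from
$$\Theta=\Big\{\sin^2\frac{\pi(i-1/2)}{2G}:1\le i\le G\Big\},\qquad G=\lceil\sqrt T\rceil .$$
Let $n_{ub}$ count the past rounds with instance $u$ and outcome in $\omega_b$. Given that $u$ has parameter $\theta$, the likelihood of the data at and below $u$ is
$$Z_u(\theta)=\theta^{n_{u1}}(1-\theta)^{n_{u0}}\prod_{v:\,v^-=u}\big((1-q)Z_v(\theta)+q\bar Z_v\big),\tag{1}$$
where $\bar Z_v$ is the average of $Z_v$ over $\Theta$. The likelihood of the whole mixture is $(1-q)Z_\lambda(\theta^\omega_{\lambda^-})+q\bar Z_\lambda$.

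Equation (1) is a vector-valued form of the recursion of Pereira and Singer, of the kind used in phylogenetics (Felsenstein, 1981). As in their algorithm, unvisited nodes have weight 1, and an update replaces one factor at each node of a path. We predict a word by multiplying the predictions of the splits that contain it.

**Theorem 1.** *This deterministic algorithm has regret at most*
$$k\lceil\log_2K\rceil\big(\ln(KNG)+10\big)+1$$
*to every back-off model of size $k$. Evaluating a word's probability and updating take $O((D+1)\sqrt T\log K)$ time.*

**Proof:** Mark $u$ for $\omega$ exactly when $S_u$ meets $\omega$. There are $s\le k\lceil\log_2K\rceil$ marks. Any choice of grid values for them has joint prior weight at least $(q/G)^s(1-q)^{(K-1)N}\ge(q/G)^s/e$.

By Lemma 1, the model uses a single parameter on the rounds governed by one mark. It does no better there than the empirical frequency $\theta=\sin^2\phi$. Some grid point $\theta'=\sin^2\phi'$ has $|\phi-\phi'|\le\eta=\pi/(4G)$. Since $\sin2\phi'\ge\eta$, we have $|\theta-\theta'|\le2\eta\sin2\phi'$. The relative entropy is therefore at most
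$$\frac{(\theta-\theta')^2}{\theta'(1-\theta')}\le16\eta^2\le\frac{10}T .$$
Thus rounding costs at most 10 per mark. □

## 4. Bets with stable advice

The factor $\log K$ in Theorem 1 arises because one stored word changes every split above it. There are two ways to avoid relearning a split. Where the word is light compared with the rest of the split, we estimate the split's mass by a sample that is unlikely to contain it. Where the word dominates, we leave it out, and use the learner's own forecast to recognize such splits. Only a few splits lie between these regimes. The difficulty is that the forecast may be wrong about which words dominate, and on an individual sequence those errors must be paid for exactly.

Fix an integer $B\ge\ln(KT)$, larger than a suitable absolute constant. Call a distribution *$B$-bounded* if all its entries are at least $e^{-B}$, and a model $B$-bounded if every $P_u$ is. Put
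$$h=4B,\qquad M=B^8,\qquad n_j=2^j/M\quad(0\le j<h).$$

A *bet* takes a forecast $r$, chooses a positive function $F$ on $\Sigma$, and replaces $r$ by $rF/\mathbb E_rF$. Its *payoff* on outcome $y$ is the decrease in loss,
$$\ln F(y)-\ln\mathbb E_rF\ \ge\ \ln F(y)-\mathbb E_r(F-1).$$
We call $\ln F(y)$ the *reward* and $\mathbb E_r(F-1)$ the *price*. We shall imitate a target distribution $f$ by a weighted sum of bets. Each bet sees all of $r$, but knows $f$ only through at most two numbers, its *advice*.

The bets use a random *seed* with three independent parts.

* Each word receives a uniform $h$-bit code. A *bucket of depth $j$* is the set of words with a given $j$-bit prefix. From now on a *split* is a bucket of depth $j<h$ whose halves $\omega_0,\omega_1$ are both nonempty. There are at most $K-1$ splits.
* Each word receives $M$ independent standard Gumbel variables $\gamma_{pw}$. Define
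$$\Phi_f(A)=\frac1M\sum_{p=1}^M\max_{w\in A}(\ln f_w+\gamma_{pw}).$$
Each maximum is distributed as $\ln f(A)$ plus a standard Gumbel variable, and is attained at $w$ with probability $f_w/f(A)$. Such estimators of sums appear in Cohen (1997) and Hazan and Jaakkola (2012).
* For each $j$ with $n_j\ge1$, each word receives an independent $\xi_{jw}$, which is $+1$ or $-1$ with probability $1/(2n_j)$ each and is $0$ otherwise. These give a subsampled form of the sketch of Alon, Matias, and Szegedy (1999).

The *soft rank* of $w$ under $f$ is
$$\rho(w)=\sum_v\min(1,f_v/f_w).$$
At most $t$ words have soft rank at most $t$, as one sees by considering the lightest of them. A *labeling* is any function $\ell\ge\rho$. A word is *absent* at depth $j$ if $\ell(w)\le n_j/M$, and is *present* otherwise.

On the side of the forecast, if $n_j<K$, let $\mu_j$ solve
$$\sum_v\min(1,r_v/\mu_j)=n_j.\tag{2}$$
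Otherwise put $\mu_j=\min_vr_v$, so that (2) holds with "$\le$". The $\mu_j$ are nonincreasing, and $\mu_{j+1}\le\mu_j/2$ when $n_{j+1}<K$. A split $\omega$ of depth $j$ is *crowded* if $r(\omega)\ge\mu_j$. Crowded splits and absent words occur only at depths with $n_j\ge1$.

Let $\Delta(A)=\ln(f(A)/r(A))$. For a split $\omega$, let $g_\omega$ equal $\Delta(\omega_b)-\Delta(\omega)$ on $\omega_b$, and $0$ outside $\omega$. Then $\mathbb E_re^{g_\omega}=1$.

There are five kinds of bets, each with a *stake* that is used only in the analysis. Wherever $F$ is not specified, it equals 1.

1. **Exact bets**, one per split, with stake $2/B$. Here $F=\big((1+e^{g_\omega/2})/2\big)^2$. The advice is $\ln(f(\omega_b)/f(\omega))$ for $b=0,1$.

2. **Sketch bets**, one per split, with stake $2(1-1/B)$. Let $\Pi$ be the set of words present at the depth of $\omega$. The advice is
$$\sigma_b=\max\{-2B,\ \Phi_f(\omega_b\cap\Pi)-\Phi_f(\omega\cap\Pi)\}\le0,$$
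with $\sigma_b=-2B$ if $\omega_b\cap\Pi$ is empty. If $\omega$ is not crowded, then on $\omega_b$
$$F=\frac{1+e^{\hat g_b}}2,\qquad\hat g_b=\sigma_b-\Phi_r(\omega_b)+\Phi_r(\omega).$$

3. **Clipped bets**, one per split, with stake $2(1-1/B)/B$ and the advice of the exact bet. Let $\bar z$ be $\Delta(\omega_1)-\Delta(\omega_0)$ clipped to $[-1/B,1/B]$. If $\omega$ is crowded, then on $\omega$
$$F=1+\frac{B\bar z}2\Big(\mathbf 1_{\omega_1}-\frac{r(\omega_1)}{r(\omega)}\Big).$$

4. **Rescue bets**, one per word $w$, with stake 3. The advice is the first depth $j$ at which $w$ is absent, if there is one. If $r_w<\mu_j$, then $F(w)=2\mu_j/r_w$.

5. **Alarm bets**, one per depth with $n_j\ge1$, with stake $B^{-4}$. The advice is $\sum_v\xi_{jv}\sqrt{f_v}$, and
$$F(w)=1+\min\Big(1,\frac{Y_j^2}{\max(\mu_j,r_w)}\Big),\qquad Y_j=\sum_v\xi_{jv}\big(\sqrt{f_v}-\sqrt{r_v}\big).$$

The sketch bets do most of the work, and the clipped bets replace them on crowded splits. The other three kinds pay for the resulting errors.

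Write $d_v=(\sqrt{f_v}-\sqrt{r_v})^2$, $V(A)=\sum_{v\in A}d_v$ and $V=V(\Sigma)$. We first bound the number of absent words that the forecast fails to recognize.

**Lemma 2.** *Let $m_j$ be the number of words absent at depth $j$ with $r_w<\mu_j$. Then*
$$m_j\le\min\Big(n_j,\sum_v\min(1,d_v/\mu_j)\Big),\qquad\mu_jm_j\le12V/M.$$

**Proof:** Drop the subscript $j$. Always $m\le n/M$. If $n\ge K$ then $m=0$, so assume (2) holds with equality.

Suppose first that $\sum_v\min(1,f_v/\mu)\ge n/2$. Each counted word satisfies $n/M\ge\rho(w)\ge\min(1,\mu/f_w)\,n/2$. Hence $f_w\ge M\mu/2$ and $d_w\ge M\mu/12\ge\mu$, which gives both claims.

Otherwise, apply the triangle inequality to the vectors with entries $\sqrt{\min(1,r_v/\mu)}$ and $\sqrt{\min(1,f_v/\mu)}$. It gives
$$\sum_v\min(1,d_v/\mu)\ge\big(\sqrt n-\sqrt{n/2}\big)^2\ge n/12\ge Mm/12,$$
and both claims follow again. □

**Lemma 3.** *Let $f$ and $r$ be $B$-bounded, and fix any labeling and any outcome $y$. The sum over all bets of stake times payoff has expectation, over the seed, at least $\ln(f_y/r_y)-O(1/T)$.*

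**Proof:** Let $A_j$ be the bucket of depth $j$ containing $y$. Put $A'_j=A_j\setminus A_{j+1}$ and $g_j=\Delta(A_{j+1})-\Delta(A_j)$, so that $|g_j|\le B$. Define
$$\bar g=\mathbb E\sum_jg_j,\qquad Q=\mathbb E\sum_jg_j^2 .$$
The first sum telescopes to $\Delta(A_h)$, and $A_h=\{y\}$ except with probability $K2^{-h}$. Hence $\bar g\ge\ln(f_y/r_y)-1/T$. For depths with $n_j\ge1$, put $\tau_j=\max(\mu_j,r_y)$ and
$$\varepsilon_j=\min\Big(1,\frac1{n_j}\sum_v\min(1,d_v/\tau_j)\Big),\qquad\varepsilon=\sum_j\varepsilon_j .$$
We show that the exact and alarm bets earn surpluses proportional to $Q$, $V$ and $\varepsilon$, and that all errors are smaller multiples of these quantities. We use the elementary inequality
$$(a+b)\ln^2(a/b)\le8B^2(\sqrt a-\sqrt b)^2\qquad\text{when }|\ln(a/b)|\le B.\tag{3}$$

*Exact bets.* Twice the reward at $A_j$ is $g_j+4\ln\cosh(g_j/4)\ge g_j+cg_j^2/B$. The price at a split $\omega$ is $-\frac14U_\omega$, where $U_\omega=\mathbb E_r(e^{g_\omega/2}-1)^2$.

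Let $\pi_j$ be the distribution that picks a bucket of depth $j$ according to $r$, and then a word within it according to $f$. Then $\|\sqrt{\pi_j}-\sqrt{\pi_{j+1}}\|^2$ is the sum of $U_\omega$ over splits of depth $j$. We have $\pi_0=f$, and $\pi_h=r$ when all codes are distinct, which has probability at least $1/2$. The triangle and Cauchy–Schwarz inequalities give $\mathbb E\sum_\omega U_\omega\ge V/(2h)$. The exact bets thus contribute at least
$$\bar g/B+c(Q+V)/B^2.\tag{4}$$

*Alarm bets.* By (2), the price at depth $j$ is at most $n_jY_j^2$, whose mean is $V$.

Condition on the support $A$ of $\xi_j$. The second moment of $Y_j$ is $V(A)$ and its fourth moment is at most $3V(A)^2$. By the Paley–Zygmund inequality, $Y_j^2\ge V(A)/2$ with probability at least $1/12$. With $x_v=\min(1,d_v/\tau_j)$,
$$\mathbb E\min\big(1,V(A)/\tau_j\big)\ge1-\mathbb E\prod_{v\in A}(1-x_v)=1-\prod_v(1-x_v/n_j)\ge\varepsilon_j/2 .$$
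Since $\ln(1+x)\ge x/2$ on $[0,1]$, the alarm bets contribute at least
$$c\,\varepsilon/B^4-4V/B^3.\tag{5}$$

*Prices of the remaining bets.* Clipped bets have price zero. By Lemma 2, the rescue prices total at most $2\sum_j\mu_jm_j=O(BV/M)$.

For the sketch bets, condition on the codes. A standard Gumbel variable has moment generating function $\Gamma(1-t)$, so Cauchy–Schwarz gives
$$r(\omega_b)\,\mathbb Ee^{\Phi_r(\omega)-\Phi_r(\omega_b)}\le r(\omega)\big(\Gamma(1-2/M)\,\Gamma(1+2/M)\big)^{M/2}\le2r(\omega).\tag{6}$$
As $\sigma_b\le0$, an uncrowded split of depth $j$ has expected price at most $2\mu_j$. At most $m_j$ such splits contain an absent word, so these cost $O(BV/M)$ in all.

Now let $\omega$ be uncrowded and contain no absent word. By (6), truncating the advice at $-2B$ adds only $O(Ke^{-2B})=O(1/T)$ to the total price, so we may ignore the truncation here. For $A\in\{\omega,\omega_0,\omega_1\}$ put
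$$X_p(A)=\max_{w\in A}(\ln f_w+\gamma_{pw})-\max_{w\in A}(\ln r_w+\gamma_{pw})-\Delta(A).$$
This variable has mean zero. It lies between the values of $\ln(f_w/r_w)-\Delta(A)$ at the two maximizers, so $|X_p(A)|\le B$. Let $H(A)=\|\sqrt{f(\cdot|A)}-\sqrt{r(\cdot|A)}\|^2$. The maximizers have distributions $f(\cdot|A)$ and $r(\cdot|A)$, so (3) gives $\mathbb EX_p(A)^2\le8B^2H(A)$.

On $\omega_b$, the error $\nu_b=\hat g_b-g_\omega$ is the average of the $M$ independent variables $X_p(\omega_b)-X_p(\omega)$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{\nu_b}-1=O(B^2/M)\,\big(H(\omega_b)+H(\omega)\big).$$
The price is $\frac12r(\omega)\sum_bf(\omega_b|\omega)(e^{\nu_b}-1)$. The inequality $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$ gives
$$\sum_bf(\omega_b|\omega)H(\omega_b)\le4H(\omega),\qquad r(\omega)H(\omega)\le4V(\omega).$$
The expected price is therefore $O(B^2V(\omega)/M)$. Splits of one depth are disjoint, so the prices of the sketch, clipped and rescue bets, with their stakes, total at most
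$$O(B^3V/M)+O(1/T).\tag{7}$$

*Rewards of the remaining bets.* If $A_j$ is a split, define its *deficit* as $g_j$, minus twice the sketch reward, minus $2/B$ times the clipped reward. If $A_j$ is not a split, then $g_j=0$. We always have
$$2\ln\frac{1+e^{\hat g}}2\ge\max(\hat g,-2\ln2).$$
There are four cases, all determined by the codes.

(a) *$A_j$ is uncrowded and contains no absent word.* The mean of $\hat g$ at $y$ is at least $g_j$, so the expected deficit is at most zero.

(b) *$A_j$ is uncrowded, $y$ is present, and another word of $A_j$ is absent.* This requires $r_y<\mu_j$, so that $\tau_j=\mu_j$. By Lemma 2, its probability is at most $2^{-j}m_j\le\varepsilon_j/M$. The deficit is at most $B+2$.

(c) *$A_j$ is uncrowded and $y$ is absent.* Let $J$ be the set of such depths, suppose it is nonempty, and let $i$ be the first depth at which $y$ is absent. Every $j\in J$ has $r_y\le r(A_j)<\mu_j\le2^{i-j}\mu_i$, so $|J|\le1+\log_2(\mu_i/r_y)$. Each $g_j$ is at most the nonnegative number $\ln(r(A_j)/r(A_{j+1}))$, so $\sum_{j\in J}g_j\le\ln(\mu_i/r_y)$. The deficits over $J$ thus total at most $3\ln(2\mu_i/r_y)$. This is exactly the staked reward of the rescue bet for $y$. Rescue rewards are never negative.

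(d) *$A_j$ is crowded.* Put $s=r(A'_j)/r(A_j)$ and $z=\Delta(A_{j+1})-\Delta(A'_j)$, and let $\bar z$ be $z$ clipped to $[-1/B,1/B]$. By Jensen's inequality, $g_j=-\ln(1-s+se^{-z})\le sz$. The clipped reward times $2/B$ is at least $s\bar z-Bs^2\bar z^2/2$. Since $z-\bar z\le Bz^2$, the deficit is at most
$$2Bsz^2\le4B\,\min\big(1,r(A'_j)/\tau_j\big)\,\big(\Delta(A_{j+1})^2+\Delta(A'_j)^2\big).$$
We bound the mean of the right side without conditioning on case (d), reading it as zero when $A'_j$ is empty.

Given $A_{j+1}$, each other word lies in $A'_j$ with probability at most $2^{-j}$. By (2), the minimum above has conditional mean at most $2^{-j}n_j=1/M$. Also $\mathbb E\Delta(A_{j+1})^2\le hQ$, because $\Delta(A_{j+1})=g_0+\dots+g_j$. The terms with $\Delta(A_{j+1})$ therefore total $O(B^3Q/M)$ over all depths.

For the other term, (3) gives $r(A)\Delta(A)^2\le8B^2V(A)$. Together with $|\Delta|\le B$, this yields
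$$\mathbb E\Big[\min\Big(1,\frac{r(A'_j)}{\tau_j}\Big)\Delta(A'_j)^2\Big]\le\min\Big(\frac{B^2}M,\ 8B^22^{-j}\sum_v\min\Big(1,\frac{d_v}{\tau_j}\Big)\Big)\le\frac{8B^2\varepsilon_j}M .$$

Combining the four cases, the staked rewards of the sketch, clipped and rescue bets have expectation at least
$$(1-1/B)\,\bar g-O(B^3/M)(Q+\varepsilon).\tag{8}$$

Add (4), (5) and (8), and subtract (7). Since $B^3/M=B^{-5}$, the coefficients of $Q$, $V$ and $\varepsilon$ are positive for large $B$. What remains is at least $\bar g-O(1/T)$. □

## 5. A nearly optimal weight-allocation algorithm

We now show that the advice for a back-off model changes rarely as the context varies, and then learn it by mixing.

Fix a $B$-bounded model of size $k$. We may take $\alpha_u=1$ if $S_u=\Sigma$, so that all $\alpha_u$ lie in $[e^{-B},e^B]$. Divide $P_u$ by the product of the $\alpha_v$ on the path from the root to $u$. The resulting vector differs from its parent's only on $S_u$.

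Walk around $\mathcal T$ in depth-first order, starting from the uniform vector and making or undoing these changes one word at a time. This gives positive vectors $a^0,\dots,a^{2k}$, consecutive ones differing in at most one entry. Within each vector, the ratio of any two entries is at most $e^{2B}$. Up to scale, the $P_u$ appear along the sequence in preorder. Let $\rho^i$ denote soft rank under $a^i$. The following lemma is proved in the Appendix.

**Lemma 4.** *There are labelings with $\rho^i\le\ell^i\le B^4\rho^i$ such that, for only $O(k)$ pairs $(i,w)$, the weight or the label of $w$ changes at step $i$.*

Give each node $u$ the advice determined by $P_u$ and by the labeling in force just after the walk enters $u$. For each bet, cut the preorder of $\mathcal T$ into maximal intervals on which its advice is constant. Let $W$ be the sum over bets of stake times number of intervals. For every seed, $W\le W^*:=3N(4K+h)$.

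**Lemma 5.** $\mathbb EW=O(K+k\log B)$.

**Proof:** The stakes sum to $O(K)$, so it suffices to count changes of advice along the sequence $(a^i,\ell^i)$, weighted by stake. A step affects at most $h$ exact bets, $h$ clipped bets and $h$ alarm bets, whose total stake is $O(1)$. Rescue advice changes only when a label does.

Suppose the sketch advice of $\omega$ changes at step $i$. Then for some $b$ and $p$, the maximum of $\ln a_w+\gamma_{pw}$ over the present words of $\omega_b$ differs before and after the step. On the side where it is larger, the maximizer is a word whose weight or label changed. By Lemma 4, it is enough to fix a vector $a$ of the sequence, its labeling and a word $w$, and to prove the following. The expected number of depths $j$ at which $w$ is present, and is one of the $M$ maximizers among the present words sharing its first $j+1$ bits, is $O(\log B)$.

Write $\rho=\rho(w)$, and suppose $2^j\le\rho/4$. For present $v\ne w$ put $x_v=\min(1,a_v/a_w)$. At most $2^j$ words are absent, so $\sum_vx_v\ge\rho/2$. Let $X$ be the sum of $x_v$ over the words sharing the first $j+1$ bits of $w$, and let $X_{-v}$ be this sum without $v$. Then
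$$1\ge\Pr(X>0)=2^{-j-1}\sum_v\mathbb E\frac{x_v}{x_v+X_{-v}}\ge2^{-j-2}\rho\;\mathbb E\frac1{1+X}.$$
For a given $p$, the word $w$ is the maximizer with probability at most $\mathbb E[1/(1+X)]\le4\cdot2^j/\rho$. This bound is trivial when $2^j>\rho/4$. Finally, $w$ is present only if $2^j<M^2\ell(w)\le M^2B^4\rho$. The expected number of depths is thus at most
$$\sum_{j:\,2^j<M^2B^4\rho}\min\big(1,\,4M2^j/\rho\big)=O(\log B).\qquad\square$$

An *expert* consists of a seed, one of its bets, a value of the advice, and a preorder interval. It applies the bet to a given forecast when the instance lies in the interval, and otherwise leaves the forecast unchanged.

All our forecasts have entries at least $1/(KT)$. For such forecasts, $\ln F$ is $O(B+\sqrt{KT})$-Lipschitz in the real-valued advice, which lies in $[-2B,0]$ or $[-K,K]$. We restrict that advice to multiples of $1/(W^*BKT^2)$. Rounding then changes the total staked payoff over all rounds by $O(1)$, and each seed has polynomially many experts.

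A single mixture can profit from only one expert. We therefore stack mixtures, as in online boosting (Beygelzimer et al., 2015). Figure 1 gives the algorithm.

```
Input: template tree, horizon T, integer B
Initialize I = ceil(W* ln(TB)) stages. Each stage draws (T B W*)^2
    independent seeds, and gives equal weight to all their experts
    and to one expert that never changes the forecast.
Do for t = 1, ..., T
    Let r_0 be uniform.
    For i = 1, ..., I
        Apply each expert of stage i to r_(i-1).
        r_i = (1 - 1/T)(weighted average of the results) + (1/T)(uniform)
    Predict r_I and observe y^t.
    Multiply each expert's weight by the probability it gave to y^t.
```

*Figure 1.* The cascade of mixtures.

**Theorem 2.** *The algorithm of figure 1 runs in time polynomial in $K$, $N$, $T$ and $B$. On every sequence, its expected regret to every $B$-bounded back-off model of size $k$ is*
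$$O\big((K+k\log B)\log(KNTB)\big).$$
*In particular, if $K\le k\le T$, $N\le T^{O(1)}$ and $B=(\log T)^{O(1)}$, the regret is $O(k\log T\log\log T)$, whatever the depth of the template.*

**Proof:** Let $L=\ln(KNTB)$ and $\bar W=\mathbb EW$, so that $1\le\bar W\le W^*$. Let $R_i$ be the regret of the forecasts $r_i$.

Condition on the seeds of the stages before $i$. This fixes all the forecasts $r_{i-1}$, which are $B$-bounded. Let $G^*$ be the largest total payoff of an expert of stage $i$. Then $0\le G^*\le TB$. The mixture loses $O(L)$ to this expert, and the uniform component costs at most 2. Hence
$$R_i\le R_{i-1}-G^*+O(L).\tag{9}$$

For one seed, apply Lemma 3 in each round with $f=P_{x^t}$, and sum over rounds. After rounding the advice, the staked payoffs form a nonnegative combination of experts' total payoffs, with coefficients summing to $W$. Its value is at most $WG^*$, and its expectation is at least $R_{i-1}-O(1)$.

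Now average over the seeds of the stage. The average $\hat W$ of their values of $W$ has standard deviation at most $1/(TB)$. Therefore
$$R_{i-1}-O(1)\le\mathbb E[\hat WG^*]\le\bar W\,\mathbb EG^*+1 .$$
With (9), this gives $\mathbb ER_i\le(1-1/\bar W)\,\mathbb ER_{i-1}+O(L)$. Since $R_0\le TB$ and $I\ge\bar W\ln(TB)$, we obtain $\mathbb ER_I=O(\bar WL)$. Lemma 5 completes the proof. □

## 6. Lower bounds

Theorem 2 leaves little room for improvement, even without a limit on computation.

**Theorem 3.** *Let $k\ge K$, let $T\ge k^2$ be sufficiently large, and let the template have at least $\lfloor k/K\rfloor$ nodes. Every algorithm has, on some sequence, expected regret $\Omega(k\log T)$ to a $B$-bounded model of size at most $k$.*

**Proof:** By Jensen's inequality, averaging a randomized algorithm's sequence probabilities gives a deterministic algorithm that is at least as good. Choose $\lfloor k/K\rfloor$ nodes and store every word at each. Present these nodes one after another, each for $n\ge\lfloor TK/k\rfloor$ rounds.

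When $K=o(n)$, the minimax regret to the best fixed distribution over $n$ rounds is $(1+o(1))\frac{K-1}2\ln(n/K)$ (Orlitsky & Santhanam, 2004). Here $n/K=\Omega(\sqrt T)$, and the regrets at different nodes add. Mixing each best distribution with the uniform one, with weight $1/T$, makes it $B$-bounded at total cost at most 2. □

The classical methods are much further from this bound. Consider a template of depth one, and let $n_{uw}$ count past occurrences of $w$ at leaf $u$. Call an algorithm a *smoother* if its prediction at $u$ has the form
$$\hat P_u(w)=\varphi_u(n_{uw})+\psi_u(n_{uw})\,b(w),\qquad\varphi_u,b\ge0,\quad0\le\psi_u(n)\le\psi_u(0).$$
The functions $\varphi_u,\psi_u,b$ may depend on the past in any way, but $b$ may not depend on the current instance.

This covers Katz smoothing, Kneser–Ney smoothing (Kneser & Ney, 1995) and PPM (Cleary & Witten, 1984), even if they are retuned after every round. It also covers node-based and edge-based mixtures of count estimators, with any prior.

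**Theorem 4.** *For all large $m$ there is a depth-one back-off model of size $k=3m$ to which every smoother has regret $\Omega(k^2)$ on some sequence of length $2m^4$. The regret in Theorem 1 is $O(k\log^2k)$ on all such sequences.*

**Proof:** Divide $2m$ words into equal sets $\Sigma_0$ and $\Sigma_1$. The root gives their members probabilities $(1-1/m)/(2m)$ and $(1+1/m)/(2m)$ respectively. There is one leaf for each $u\in\Sigma_1$, and it stores only $P_u(u)=0$. Draw instances uniformly from the leaves and outcomes from the model, independently across rounds.

Consider the counts after $t$ rounds, where $m^4\le t<2m^4$. We claim that, for a constant $\beta>0$ and with probability at least $1/2$, every leaf $u$ has $\beta m$ disjoint pairs $(w,w')\in\Sigma_0\times(\Sigma_1\setminus\{u\})$ with $n_{uw}=n_{uw'}$.

To see this, replace $t$ by a Poisson variable of mean $t$. The counts of the words other than $u$ become independent Poisson variables, whose means are $\Theta(m^2)$ and differ by $O(m)$. Each of the $m$ integers nearest the smaller mean has probability $\Omega(1/m)$ under both laws. It is therefore attained in both sets with probability $\Omega(1)$. Changing one count changes the number of such integers by at most 1. By the bounded-differences inequality, there are $\beta m$ of them except with probability $e^{-\Omega(m)}$. Conditioning on the total being $t$ multiplies this probability by $O(\sqrt t)$, and a union bound over leaves proves the claim.

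Assume the claimed event, and let $u$ be one of the $\lfloor\beta m/2\rfloor$ words of $\Sigma_1$ with largest $b$. Suppose $\mathrm{KL}(P_u\|\hat P_u)\le c/m^2$ for a small constant $c$. Relative entropy dominates $\sum_w(\sqrt{P_u(w)}-\sqrt{\hat P_u(w)})^2$, and a word whose probability is wrong by at least $1/(4m^2)$ adds $\Omega(m^{-3})$ to this sum. So at most half of the pairs contain such a word.

Within a pair, the true probabilities differ by at least $1/m^2$. Each remaining pair therefore satisfies
$$\psi_u(0)\,b(w')\ge\hat P_u(w')-\hat P_u(w)\ge\frac1{2m^2}.$$
By the choice of $u$, one of these $w'$ has $b(w')\le b(u)$. Since $n_{uu}=0$, it follows that $\hat P_u(u)\ge1/(2m^2)$. But $P_u(u)=0$, so the relative entropy is at least $1/(2m^2)$, a contradiction.

A constant fraction of the leaves thus have relative entropy $\Omega(m^{-2})$. Summing over $m^4$ rounds gives expected regret $\Omega(m^2)$, and the earlier rounds have nonnegative expected regret. □

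## 7. Conclusions

Efficient mixture methods can be carried from nodes and edges to individual $n$-grams, although the back-off weights couple the pruning decisions. The regret is nearly linear in the number of stored $n$-grams, whereas that of the classical estimators of these models can be quadratic.

Several questions remain. We do not know whether the factor $\log\log T$ in Theorem 2 can be removed, or whether its additive term $K$ and its lower bound on probabilities are needed. Theorem 1 has neither of the last two restrictions. The running time of the cascade is a polynomial of high degree, and a practical algorithm with the same guarantee would be valuable.

## Appendix: On the stability of soft ranks

We prove Lemma 4. Keep a reference value for each word, initially $\rho^0(w)$, and let the label be $B^2$ times the reference. At step $i$, *reset* the reference to $\rho^i(w)$ if the weight of $w$ has just changed, or if $\rho^i(w)$ differs from the reference by a factor greater than $B^2$. Then $\rho^i\le\ell^i\le B^4\rho^i$. At most $2k$ resets are caused by a change of weight.

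Any other reset of $w$, at step $i'$, ends an *excursion* $[i,i']$, where $i$ is the previous reset of $w$, or 0 if there is none. The weight of $w$ is constant on the excursion. Define the *value* of the excursion as $t=\min(\rho^i(w),\rho^{i'}(w))$, and its *anchor* as the endpoint at which this minimum is attained. A change to another word moves $\rho(w)$ by at most 1, so $i'-i\ge(B^2-1)t$. Charge $1/((B^2-1)t)$ to each step in $(i,i']$. Each excursion distributes a charge of at least 1, so it suffices to show that each step receives $O(1)$.

The excursions charging a step $e$ belong to distinct words. Group them by the dyadic range of $a^e_w$, and by whether the anchor is the left or the right endpoint. There are $O(B)$ groups.

Suppose a group has $s$ excursions of value at most $t$, and take the one among them whose anchor is nearest to $e$. That anchor lies in all $s$ excursions, so at the anchor all $s$ words have the weights they have at $e$. These weights are within a factor 2 of each other, so $t\ge s/2$. Thus the $s$th smallest value in a group is at least $s/2$. The total charge to step $e$ is at most
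$$\frac{O(B)}{B^2-1}\sum_{s=1}^K\frac2s=O(1),$$
because $\ln K\le B$. □
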